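\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Synthetic Blips Without Exogenous Donors:\\
Dynamic Treatment Effects in Linear Latent-State Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic blips recover unit-specific dynamic treatment effects when a policy reacts to a latent state, but they require donor units whose first treatment is exogenous. We show that such donors can be dispensed with in the linear latent-state systems that motivate the method, given a known state dimension and a short untreated period. First, suppose the state is persistent and observable, its shocks are smooth, and past outcomes are informative about it. Then, under every deterministic state-feedback rule, the mean counterfactual outcome is identified for every treatment sequence that occurs. Effects need not be additive, and no external instrument is used. Second, with Gaussian state shocks and convex decision regions, the distribution of each such potential outcome is identified even when units select on their gains. Third, consider stable, well-conditioned Gaussian systems with common dynamics, additive low-rank effects, two noisy measurements of the unit factor, and policies that nearly maximize a linear score. There a closed-form estimator learns the factors of all $A^T$ sequences from $N$ fully adaptive units at the minimax rate $\sqrt{\log T/N}$.
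\end{abstract}

\section{Introduction}

Firms apply for credit when orders pick up, and patients switch therapy when their condition changes. The decision maker reacts to a state that the analyst does not see, and the same state drives later outcomes. Agarwal, Han, Saha, Syrgkanis and Yoon \cite{blips} introduced \emph{synthetic blips} to estimate unit-specific counterfactuals in this situation. Their motivating example is a linear system with a latent state $z_t$, a scalar outcome, and a policy $D_t=h(D_{t-1},z_{t-1})$ that chooses among $A$ actions in each of $T$ periods.

Their method needs donors that do not follow this policy at the outset. The date and type of a donor's first treatment must be unrelated, in mean, to its untreated shocks. If the state also triggers the first treatment, there is no reason for such donors to exist. The method further needs additive effects, and its error bound carries a factor $k^T$, where $k$ is the rank of the factor model.

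We ask whether the motivating model needs exogenous donors at all. We assume that the state dimension $m$ is known and that $2m$ untreated periods are observed. After these periods, every treatment of every unit may respond to the hidden state. We prove three results.

\begin{enumerate}
\item \emph{Identification (Theorem~\ref{thm:id}).} Suppose the system is observable, its transition matrices are invertible, its state shocks are smooth, and early outcomes are complete for the state. Under any deterministic rule that maps the current state and past actions to an action, the mean counterfactual is identified for exactly those sequences that occur. The rule is unknown, and treatments may interact arbitrarily.
\item \emph{Selection on gains (Theorem~\ref{thm:gains}).} With a Gaussian untreated period, Gaussian state shocks and convex decision regions, treatments may also change the transition matrices and shock variances, and treated-period outcomes may be nonlinear in the state. The law of the potential outcome is then identified for every sequence that occurs.
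\item \emph{Estimation (Theorem~\ref{thm:rate}).} Suppose the system is stable, well conditioned and Gaussian, with common dynamics and additive low-rank effects. Suppose also that the unit factor is measured twice with noise and that actions maximize a linear score up to a bounded amount. Then $O(\epsilon^{-2}\log T)$ units suffice to learn the factors of all $A^T$ sequences within $\epsilon$. This order is optimal.
\end{enumerate}

The starting point is familiar. Recent outcomes difference out the state, and earlier outcomes then serve as instruments. The difficulty is relevance: $m$ lagged outcomes must separate as many as $A^T$ endogenous sequences. We show that feedback itself supplies relevance. A decision rule is discontinuous in the state, whereas forecasts of later decisions are smoothed by the intervening shocks. Later decisions therefore cannot imitate earlier ones, and a forward induction separates all sequences.

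These results have costs. Unlike \cite{blips}, we use the finite-dimensional structure of the noise, so neither set of assumptions contains the other. The constant in Theorem~\ref{thm:rate} is free of $T$, but it comes from a compactness argument and may be very large. Theorem~\ref{thm:gains} comes with no estimator.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} treats identification, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\subsection{Related Work}

\textbf{Panel data methods.}
The closest work is \cite{blips}, which builds on synthetic interventions \cite{SI} and structural nested mean models \cite{robins}. Table~\ref{tab} compares the requirements. Other work on feedback assumes sequential exogeneity given the observed history \cite{LS}, possibly together with a time-invariant latent type \cite{BL,zhang}. Proxy methods allow a time-varying latent state, but they assume measurements that are complete for it at each date \cite{HS,ying}. We need completeness only once, before treatment starts, and it reduces to a rank condition in the Gaussian case.

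\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Exogenous donor sets & Additivity & Structure on the noise\\
\midrule
Synthetic interventions \cite{SI} & $A^T$ & not needed & none\\
Time-varying blips \cite{blips} & $O(AT)$ & needed & exogenous blips\\
Time-invariant blips \cite{blips} & $O(A)$ & needed & exogenous blips\\
Theorem~\ref{thm:id} (deterministic rules) & none & not needed & linear state, smooth shocks\\
Theorem~\ref{thm:gains} (convex regions) & none & not needed & Gaussian switching state\\
Theorem~\ref{thm:rate} (score rules) & none & needed & stable Gaussian state\\
\bottomrule
\end{tabular}
\caption{Requirements of existing results and of ours}\label{tab}
\end{table}

\noindent\textbf{Instruments and discontinuities.}
Dynamic selection models usually rely on exogenous variation in each period \cite{HN,han}. A single static instrument is studied in \cite{FT}, under irreversible treatment and restrictions on heterogeneity. Regression discontinuity designs with noise use a measurement of the running variable and a known cutoff \cite{eckles}. We have neither.

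Several of our tools are borrowed. Quasi-differencing with lagged instruments comes from dynamic panels \cite{HNR,AB}. It is well known that a nonlinear first stage can replace an exclusion restriction \cite{EJL}, and that nonlinear feedback helps closed-loop identification \cite{GLS}. Our estimation criterion is that of \cite{bierens,AL}. Our rank argument for score rules is related to identification at infinity \cite{chamberlain}. What is new is the proof that hidden feedback makes the lags relevant for whole sequences, and, for score rules, uniformly in the horizon. Lemma~\ref{lem:convex}, which removes selection under an unknown Gaussian covariance, is also new to our knowledge.

\subsection{Setting and Notation}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean or operator norm and $[a,b]$ for a range of integers.

\noindent\textbf{Setup.}
A unit has outcomes $Y_t\in\R$ and actions $D_t\in\{0,\dots,A-1\}$, with $A\ge2$, at dates $t\in[1-2m,T]$. For $t\le0$ it receives the control action $0$. A sequence is written $\bar d^t=(d_1,\dots,d_t)$ and is empty for $t\le0$. Potential outcomes and states are $Y_t^{(\bar d^t)}$ and $z_t^{(\bar d^t)}\in\R^m$. The realized $Y_t$ and $z_t$ are their values at $\bar D^t$.

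\noindent\textbf{Goal.}
The \emph{type} of a unit consists of its parameters, shock distributions and policy. The target is
\[
\mu_t(\bar d^t)=\E\big[Y_t^{(\bar d^t)}\mid\text{type}\big].
\]
As in \cite{blips}, identification is conditional on the latent quantities. In Sections~\ref{sec:model} and~\ref{sec:id} all laws are therefore conditional on the type, and every parameter may be unit-specific. Section~\ref{sec:est} works from observables alone.

\section{Latent-State Model for Dynamic Treatments}\label{sec:model}

Given matrices $B_t\in\R^{m\times m}$ and vectors $\theta_t\in\R^m$, put $\Phi_{t,s}=B_t\cdots B_{s+1}$, with $\Phi_{s,s}=I$. Let $O_t$ be the $m\times m$ matrix with rows $\theta_s^\top\Phi_{s,t-m}$ for $s\in[t-m,t-1]$.

\begin{assumption}[Observable linear state]\label{a:model}
We have $z_{-2m}=0$ and, for arbitrary functions $f_t$ and $g_t$,
\begin{equation}\label{eq:model}
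z_t^{(\bar d^t)}=B_tz_{t-1}^{(\bar d^{t-1})}+f_t(\bar d^t)+\eta_t,\qquad
Y_t^{(\bar d^t)}=\ip{\theta_t}{z_t^{(\bar d^t)}}+g_t(\bar d^t)+\tilde\eta_t .
\end{equation}
For some filtration, $D_t$ is $\mathcal F_{t-1}$-measurable, and $(\eta_t,\tilde\eta_t)$ is $\mathcal F_t$-measurable, has mean zero and is independent of $\mathcal F_{t-1}$. The matrix $O_1$ is invertible.
\end{assumption}

The equations of Example~1 in \cite{blips} are the case in which $f_t$ and $g_t$ depend on $d_t$ alone. Under \eqref{eq:model}, $Y_t=\mu_t(\bar D^t)+\varepsilon_t$, where
\begin{equation}\label{eq:noise}
\xi_t=B_t\xi_{t-1}+\eta_t,\qquad \varepsilon_t=\ip{\theta_t}{\xi_t}+\tilde\eta_t,\qquad \xi_{-2m}=0 .
\end{equation}
For $t\in[1,T]$ define the recent and the earlier lags
\[
W_t=(Y_{t-m},\dots,Y_{t-1}),\qquad Z_t=(Y_{t-2m},\dots,Y_{t-m-1}).
\]
Let $\varepsilon^W_t$ and $\varepsilon^Z_t$ be the corresponding vectors of $\varepsilon$'s, and let $\Gamma_t=\Cov(\xi_{t-m-1},\varepsilon_t^Z)$. We call the shocks \emph{Gaussian} if $\eta_t\sim N(0,Q_t)$ and $\tilde\eta_t\sim N(0,\sigma_t^2)$ are independent and nondegenerate.

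\subsection{Limits of the Model Alone}

Assumption~\ref{a:model} does not identify anything by itself. The obstacle is a treatment that cannot be forecast, because such a treatment could have been a response to private news.

\begin{proposition}\label{prop:no}
Let Assumption~\ref{a:model} hold with $D_1\in\{0,1\}$ and with $(\eta_0,\tilde\eta_0,D_1)$ independent of $\mathcal F_{-1}$. Suppose $\theta_1^\top B_1x\ne0$ for some $x\perp\theta_0$. Then every real number is the value of $\mu_1(1)-\mu_1(0)$ in some model that satisfies Assumption~\ref{a:model} and has the same law of observables.
\end{proposition}

The independence hypothesis holds for a coin flip, for a threshold on the latest shock $\eta_0$, and for a threshold on $\ip{\alpha}{z_0}$ with $\alpha^\top B_0=0$. The conditions of Theorem~\ref{thm:id} exclude these three cases.

\section{Identification: Feedback as the Instrument}\label{sec:id}

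\subsection{Mean Counterfactuals}

\begin{assumption}[Persistent, smooth and forecastable state]\label{a:reg}
\textup{(i)} Each $B_t$ is invertible.
\textup{(ii)} Each $\eta_t$ is the sum of a nondegenerate Gaussian vector and an independent vector whose characteristic function has no real zeros.
\textup{(iii)} If $H$ is the sum of a linear and a bounded function and $\E[H(z_{-m})\mid Z_1]=0$, then $H(z_{-m})=0$ almost surely.
\end{assumption}

Part (iii) holds if the untreated periods have Gaussian shocks and $\Gamma_1$ is invertible. In that case $\E[H(z_{-m})\mid Z_1]$ is a Gaussian convolution of $H$, evaluated at an invertible affine function of $Z_1$.

\begin{assumption}[State feedback]\label{a:policy}
For $t\ge1$, $D_t=h_t(z_{t-1},\bar D^{t-1},\omega_t)$ with $h_t$ measurable. The $\omega_t$ are independent of each other and of the shocks.
\end{assumption}

Write $\pi_t(a\mid z,\bar d^{t-1})$ for the resulting propensities. The policy is \emph{deterministic} if it ignores $\omega_t$. A sequence $\bar d^t$ is \emph{anchored} if, for each $s\le t$, the set $\{z:\pi_s(d_s\mid z,\bar d^{s-1})=1\}$ has positive Lebesgue measure.

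Two periods and a deterministic policy show the idea. Suppose two candidate answers differ by $F(d_1,d_2)$, and that the difference is undetectable in the sense that $\E[F(D_1,D_2)\mid z_0]=0$.

\emph{Step 1.} Wherever the policy selects $d_1$, we have
\[
\E\,F\big(d_1,\,h_2(B_1z_0+f_1(d_1)+\eta_1,d_1)\big)=0,
\]
with the expectation taken over $\eta_1$.

\emph{Step 2.} The left side is analytic in $z_0$. It therefore also vanishes at states where $d_1$ is never selected.

\emph{Step 3.} Undoing the convolution gives $F(d_1,h_2(z,d_1))=0$ for almost every $z$. Thus $F$ vanishes on every sequence that occurs.

\begin{theorem}\label{thm:id}
Fix $t\in[1,T]$ and consider the equation
\begin{equation}\label{eq:moment}
\E\big[\,Y_t-\ip{c}{W_1-\E W_1}-F(\bar D^t)\ \big|\ Z_1\big]=0
\end{equation}
in an unknown vector $c\in\R^m$ and an unknown function $F$ on sequences.
\begin{enumerate}
\item[\textup{(i)}] Under Assumption~\ref{a:model}, it has a solution with $F=\mu_t$.
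\item[\textup{(ii)}] Under Assumptions~\ref{a:model}--\ref{a:policy}, all solutions share the same $c$ and satisfy $F(\bar d^t)=\mu_t(\bar d^t)$ at every anchored sequence.
\item[\textup{(iii)}] If in addition the policy is deterministic, then $\mu_t(\bar d^t)$ is identified if and only if $\PP(\bar D^t=\bar d^t)>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation.}
Equation \eqref{eq:moment} is linear, and it involves neither the policy nor the shock distribution. By part (i), any rival explanation that satisfies Assumption~\ref{a:model} must solve it, however irregular its policy or shocks. Part (iii) says that deterministic hidden feedback identifies the same means as an experiment that randomizes over the same sequences. If effects are additive, identification extends to every sequence whose action indicators lie in the affine hull of those that occur.

Logit policies have no anchored sequences. They are covered outside a discrete set of noise levels.

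\begin{corollary}\label{cor:logit}
Let Assumptions~\ref{a:model}--\ref{a:policy} hold with $\pi_s(a\mid z,\bar d^{s-1})\propto\exp\{\lambda\,\upsilon_s(a,z,\bar d^{s-1})\}$ for finite measurable utilities $\upsilon_s$. Suppose that after each history the maximizer is unique for almost every $z$, and that each action is the maximizer on a set of positive measure. Then \eqref{eq:moment} has a unique solution for all $\lambda>0$ outside a set with no accumulation point in $(0,\infty)$.
\end{corollary}

\subsection{Selection on Gains}

In \eqref{eq:model}, a unit's gain from treatment does not depend on the shocks that led to it. The blip exogeneity condition of \cite{blips} has the same role. We now let gains depend freely on the hidden state.

\begin{assumption}[Gaussian switching state]\label{a:switch}
At dates $t\le0$, \eqref{eq:model} holds with $z_{-2m}=0$, Gaussian shocks, invertible $B_t$ and invertible $\Gamma_1$. At dates $t\ge1$,
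\[
z_t^{(\bar d^t)}=B_t(\bar d^t)z_{t-1}^{(\bar d^{t-1})}+f_t(\bar d^t)+Q_t(\bar d^t)^{1/2}\eta_t,\qquad
Y_t^{(\bar d^t)}=g_t\big(z_t^{(\bar d^t)},\bar d^t,\tilde\eta_t\big).
\]
Here $B_t(\cdot)$ is invertible, $Q_t(\cdot)\succ0$, $\eta_t\sim N(0,I)$, $g_t$ is measurable, and all shocks are independent. The policy is $D_t=h_t(z_{t-1},\bar D^{t-1})$, and each region $\{z:h_t(z,\bar d^{t-1})=a\}$ is convex.
\end{assumption}

Threshold rules have convex regions, as do rules that maximize affine scores with a fixed tie-breaking order.

\begin{theorem}\label{thm:gains}
Suppose two models satisfy Assumption~\ref{a:switch} with the same $m$ and give the same law to $(Z_1,\bar D^t,Y_t)$. Then they give the same law to $Y_t^{(\bar d^t)}$ for every sequence with $\PP(\bar D^t=\bar d^t)>0$.
\end{theorem}

The proof removes the $t$ selection events one at a time. Unlike Theorem~\ref{thm:id}, it requires the rival model to be Gaussian as well.

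\section{Estimation: A Rolling Instrumental-Variable Algorithm}\label{sec:est}

We now observe $N$ i.i.d.\ units of unknown type. The initial outcomes $Z_1$ say little about distant treatments, so we move the instruments forward with $t$. Fix $m,k,A$, a constant $M\ge1$ and a rate $\rho\in(0,1)$.

\begin{assumption}[Stable low-rank population]\label{a:pop}
Assumption~\ref{a:model} holds with Gaussian shocks and with $B_t,\theta_t,Q_t,\sigma_t$ common to all units. Each unit has an $\mathcal F_{-2m}$-measurable factor $v\in\R^k$, and $f_t=C_t(d_t)v$ and $g_t=\ip{\tilde\theta_t(d_t)}{v}$ for common $C_t,\tilde\theta_t$. Moreover:
\begin{enumerate}
\item[\textup{(i)}] $|v|\le M$ and $\E[vv^\top]\succeq I/M$.
\item[\textup{(ii)}] $|\Phi_{t,s}|\le M\rho^{t-s}$, and each of $B_t^{-1}$, $Q_t^{\pm1}$, $\sigma_t^{\pm1}$, $\theta_t$, $C_t(a)$, $\tilde\theta_t(a)$, $O_t^{-1}$, $\Gamma_t^{-1}$ has norm at most $M$.
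\item[\textup{(iii)}] We observe $X=v+e$ and $X'=\Lambda v+e'$ in $\R^k$, with $\Lambda$ unknown and $|\Lambda^{\pm1}|\le M$. The errors $e,e'$ have mean zero and sub-Gaussian norm at most $M$. They are independent of each other and of everything else.
\end{enumerate}
\end{assumption}

For example, take $B$ diagonal with distinct entries in $(0,\rho)$, $\theta=(1,\dots,1)$, $Q=I$ and a stationary initial variance. Then $O_t$ and $\Gamma_t$ are rescaled Vandermonde matrices, and their inverses are bounded. The vectors $X$ and $X'$ can be fixed linear summaries of two disjoint groups of the covariates used in \cite{blips}.

\begin{assumption}[Score rule with bounded discretion]\label{a:score}
There are unknown common vectors $\alpha_{t,a}\in\R^m$ of norm at most $M$ such that, for $t\ge1$,
\[
\ip{\alpha_{t,D_t}}{z_{t-1}}\ \ge\ \max_a\ip{\alpha_{t,a}}{z_{t-1}}-M .
\]
Each $\alpha_{t,a}$ is at distance at least $1/M$ from the convex hull of $\{\alpha_{t,b}:b\ne a\}$.
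\end{assumption}

The choice among nearly optimal actions is unrestricted. It may be random, may differ across units, and may depend on $v$ and on all past states and outcomes.

\subsection{The Algorithm}

Under Assumption~\ref{a:pop}, $\mu_t(\bar d^t)=\ip{v}{w_t(\bar d^t)}$ for common sequence factors $w_t(\bar d^t)\in\R^k$. Let $\mathcal J_t=[\max(1,t-m),t]$. Let $\phi_t(\bar d^t)$ list the constant $1$ and the indicators $\one\{d_s=a\}$ for $s\in\mathcal J_t$ and $a\ne0$. Eliminating $z_{t-m}$ from \eqref{eq:model} with $c_t^\top=\theta_t^\top\Phi_{t,t-m}O_t^{-1}$ gives
\begin{equation}\label{eq:arx}
Y_t=\ip{c_t}{W_t}+\ip{v}{\beta_t\phi_t(\bar D^t)}+u_t
\end{equation}
for a matrix $\beta_t$. The error $u_t$ is a fixed linear combination of shocks dated $t-m,\dots,t$. The same identity holds for potential outcomes.

Put $\vartheta_t=(c_t,\operatorname{vec}\beta_t)$, $R_t=(W_t,\ \phi_t(\bar D^t)\otimes X)$ and $U_t=(Z_t,X')$. We index units by $n$.

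\medskip\noindent\textbf{Step 1: Estimate the untreated factors.} For $s\in[1-m,0]$, set
\[
\hat w_s=\Big(\sum_nX_n'X_n^\top\Big)^{-1}\sum_nX_n'Y_{n,s}.
\]

\noindent\textbf{Step 2: Estimate the local equations.} For $t\in[1,T]$, let $\mathbf R$ and $\mathbf Y$ stack the $R_{n,t}^\top$ and the $Y_{n,t}$, and set
\[
\hat\vartheta_t=(\mathbf R^\top\mathbf K\mathbf R)^{-1}\mathbf R^\top\mathbf K\mathbf Y,\qquad
\mathbf K_{nn'}=\exp\big(-|U_{n,t}-U_{n',t}|^2/2\big).
\]

\noindent\textbf{Step 3: Recurse forward.} Along any sequence $\bar d^T$, set
\[
\hat w_t=\sum_{j=1}^m\hat c_{t,j}\,\hat w_{t-m-1+j}+\hat\beta_t\phi_t(\bar d^t).
\]

\noindent\textbf{Step 4: Estimate the target.} Report $\hat\mu_{n,t}(\bar d^t)=\ip{X_n}{\hat w_t(\bar d^t)}$.

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:rate}
There are constants $C,c_0>0$, depending only on $(m,k,A,M,\rho)$, with the following properties.
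\begin{enumerate}
\item[\textup{(i)}] Let Assumptions~\ref{a:pop} and~\ref{a:score} hold, let $\delta\in(0,1)$, and let $N\ge C\log(2T/\delta)$. With probability at least $1-\delta$,
\[
\max_{t\le T}\max_{\bar d^t}|\hat w_t(\bar d^t)-w_t(\bar d^t)|\le C\sqrt{\frac{\log(2T/\delta)}{N}} .
\]
On the same event, for all $n$, $t$ and $\bar d^t$,
\[
|\hat\mu_{n,t}(\bar d^t)-\mu_{n,t}(\bar d^t)|\le C\Big(\sqrt{\log(2T/\delta)/N}+|e_n|\Big).
\]
\item[\textup{(ii)}] Let $T\ge16$ and suppose some model satisfies these assumptions. For every estimator there is such a model in which the maximal error in $w_t(\bar d^t)$ is at least $c_0\min\{1,\sqrt{\log T/N}\}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Treatments may affect outcomes at every lag, and no rank condition is imposed on the treatment process. The term $|e_n|$ is the error in measuring the target unit's own factor. It is $O_p(p^{-1/2})$ if $X$ averages $p$ covariates with independent errors.

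Two variants relax the restrictions of Theorem~\ref{thm:rate} in different directions. The first drops additivity, Gaussianity and the score form, at a fixed horizon.

\begin{corollary}\label{cor:fixed}
Fix $t$. Suppose each type is a function of $v$, and that Assumptions~\ref{a:model}--\ref{a:policy} hold given $v$, with common $B_s,\theta_s$ and with every sequence anchored. Suppose $\mu_s=\ip{v}{w_s}$ for all $s$, outcomes have finite variance, Assumption~\ref{a:pop}\textup{(i)} and \textup{(iii)} hold, and the characteristic function of $e'$ has no zeros. Apply Step~2 with regressors $W_1$ and $(\one\{\bar D^t=\bar d^t\}X)_{\bar d^t}$ and with instruments $(Z_1,X')$. Call the coefficients $\hat c$ and $\hat b(\bar d^t)$. Then $\hat b(\bar d^t)+\sum_j\hat c_j\hat w_{j-m}$ is a $\sqrt N$-consistent and asymptotically normal estimator of $w_t(\bar d^t)$.
\end{corollary}

The second uses one unit only, so that all dynamics may be unit-specific.

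\begin{corollary}\label{cor:one}
Let a single unit satisfy Assumptions~\ref{a:pop} and~\ref{a:score} with $k=1$ and $v=X=X'=1$. Suppose the system parameters and score vectors do not depend on $t$, apart from the initial variance $Q_{1-2m}$. Apply Step~2 with the dates $t\in[m+1,T]$ in place of units, and run Step~3 from zero initial values with the resulting coefficients. As $T\to\infty$, all effects $\mu_t(\bar d^t)-\mu_t(0,\dots,0)$ are estimated with maximal error $O_p(T^{-1/2})$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

In regular linear latent-state systems, state feedback makes lagged outcomes relevant instruments for entire treatment sequences. They can then take the place of exogenous donors. For stable Gaussian systems with additive effects and score rules, the horizon enters the required sample size only through $\log T$. We leave open the size of the constants, especially their growth in $m$, and estimation under selection on gains.

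\appendix
\section{Proofs for Mean Counterfactuals}

We use three classical facts.
\begin{itemize}
\item[(F1)] The convolution of a bounded function with a nondegenerate Gaussian density is real analytic. A real-analytic function on $\R^m$ that vanishes on a set of positive measure vanishes everywhere.
\item[(F2)] Convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$ (Wiener's theorem \cite[Ch.~9]{rudin}). Gaussian convolution is injective on functions of polynomial growth.
\item[(F3)] Let $\Psi\not\equiv0$ be bounded and holomorphic on the right half-plane and continuous on its closure. Then $\int\log|\Psi(i\tau)|\,(1+\tau^2)^{-1}d\tau>-\infty$ \cite[Ch.~II]{garnett}.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:no}}
For $\tau\in\R$, replace $\eta_0$ by $\eta_0+\tau x(D_1-\E D_1)$ and $f_1(d)$ by $f_1(d)-\tau B_1x(d-\E D_1)$. Keep the same actions and filtration. Assumption~\ref{a:model} still holds. The realized $Y_0$ and $z_1$ do not change, so no observable changes. The effect $\mu_1(1)-\mu_1(0)$ changes by $-\tau\theta_1^\top B_1x$. \qed

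\subsection{Proof of Theorem~\ref{thm:id}}

\textbf{1. Existence.}
Take $c^\top=\theta_t^\top\Phi_{t,1-m}O_1^{-1}$ and $F=\mu_t$. The residual is $\varepsilon_t-\ip{c}{\varepsilon_1^W}$, from which $\xi_{1-m}$ cancels. What remains is a linear combination of shocks dated $1-m$ or later. It has mean zero given $\mathcal F_{-m}$, and hence given $Z_1$.

\medskip\noindent\textbf{2. Reduction to the state.}
Now let $(c,F)$ be the difference of two solutions. Set $V_t(z,\bar d^t)=F(\bar d^t)$. For $s=t,\dots,1-m$ define
\begin{align*}
G_s(x,\bar d^s)&=\E\,V_s(x+\eta_s,\bar d^s),\\
V_{s-1}(z,\bar d^{s-1})&=\sum_{d_s}\pi_s(d_s\mid z,\bar d^{s-1})\,G_s\big(B_sz+f_s(\bar d^s),\bar d^s\big).
\end{align*}
For $s\le0$ the sum has one term, with weight one. All these functions are bounded.

By Assumption~\ref{a:policy}, the mean of $\ip{c}{W_1-\E W_1}+F(\bar D^t)$ given the shocks up to date $-m$ is $H(z_{-m})$, where
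\[
H(z)=c^\top O_1B_{1-m}(z-\E z_{-m})+V_{-m}(z).
\]
Hence $\E[H(z_{-m})\mid Z_1]=0$. The state $z_{-m}$ has a positive density, so Assumption~\ref{a:reg}(iii) gives $H=0$ almost everywhere. Since $V_{-m}$ is bounded and $O_1B_{1-m}$ is invertible, $c=0$. Therefore $V_{-m}=0$ almost everywhere.

\medskip\noindent\textbf{3. Forward induction.}
Fix an anchored $\bar d^t$ and suppose $V_{s-1}(\cdot,\bar d^{s-1})=0$ almost everywhere. Then $G_s(B_sz+f_s(\bar d^s),\bar d^s)=0$ for almost every $z$ at which $d_s$ is certain. These $z$ form a set of positive measure, and $B_s$ is invertible. By Assumption~\ref{a:reg}(ii) and (F1), $G_s(\cdot,\bar d^s)\equiv0$. By (F2), $V_s(\cdot,\bar d^s)=0$ almost everywhere. At $s=t$ this reads $F(\bar d^t)=0$, which proves (ii).

\medskip\noindent\textbf{4. Deterministic policies.}
The potential states along $\bar d^t$ have a positive joint density. So $\bar d^t$ is anchored exactly when it has positive probability. If it has probability zero, then $g_t(\bar d^t)$ can be changed freely without affecting the observables. \qed

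\subsection{Proof of Corollary~\ref{cor:logit}}
Part~2 above gives $c=0$ without anchoring. It remains to show that the functions $\PP(\bar D^t=\bar d^t\mid Z_1)$ have a nonzero Gram determinant. Each is the conditional mean of a product of propensities, evaluated at potential states whose law is free of $\lambda$.

Each propensity has the form $e^{-\lambda x_a}/\sum_be^{-\lambda x_b}$ with $\min_bx_b=0$. In the sector $|\operatorname{Im}\lambda|<\epsilon\operatorname{Re}\lambda$, a term with negative real part has modulus at most $e^{-\pi/(2\epsilon)}$. For small $\epsilon$, the denominator therefore has real part at least $1/2$. So the propensities are uniformly bounded and holomorphic in the sector, and the determinant is holomorphic there.

As $\lambda\to\infty$, the determinant tends to that of the deterministic maximizing policy. That limit is nonzero by Theorem~\ref{thm:id}. The zeros are therefore isolated. \qed

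\section{Proof of Theorem~\ref{thm:gains}}

Write $H_\Sigma f(x)=\E f(x+\eta)$ with $\eta\sim N(0,\Sigma)$. Call $G$ \emph{smoothed} if $G=H_\Omega f$ for some bounded $f$ and some $\Omega\succ0$. The next lemma removes one selection event. It does not require $\Sigma=\Sigma'$, which the selection probabilities need not imply.

\begin{lemma}\label{lem:convex}
Let $S,S'\subseteq\R^m$ be nonempty, open and convex. Let $\Sigma,\Sigma'\succ0$, and let $G,G'$ be smoothed. If
\[
H_\Sigma\one_S=H_{\Sigma'}\one_{S'}\quad\text{and}\quad H_\Sigma(\one_SG)=H_{\Sigma'}(\one_{S'}G'),
\]
then $H_\Sigma G=H_{\Sigma'}G'$.
\end{lemma}

\begin{proof}
\textbf{1. The regions coincide.}
By (F2), $S$ is invariant along a direction exactly when $H_\Sigma\one_S$ is. So $S$ and $S'$ have the same invariant directions. If $S=\R^m$ we are done. Otherwise choose coordinates $(x,w)\in\R^r\times\R^{m-r}$ in which $S=S_0\times\R^{m-r}$ and $S'=S_0'\times\R^{m-r}$, where $S_0$ and $S_0'$ contain no line.

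Let $\mathcal C$ be the set of $\lambda$ such that $\ip{\lambda}{y}\ge\epsilon|y|-C$ on $S_0$ for some $\epsilon>0$ and $C$. It is an open convex cone. It is nonempty because the recession cone of $\bar S_0$ is pointed. It is also the set on which $\int_{S_0}e^{-\ip{\lambda}{y}}dy$ is finite. Indeed, finiteness gives the sublevel sets of $\ip{\lambda}{\cdot}$ in $S_0$ finite volume. They are then bounded, and convexity gives linear growth.

Integrating the first hypothesis against $e^{-\ip{\lambda}{x}}$ gives
\[
e^{\lambda^\top\Sigma_{11}\lambda/2}\int_{S_0}e^{-\ip{\lambda}{y}}dy
=e^{\lambda^\top\Sigma'_{11}\lambda/2}\int_{S_0'}e^{-\ip{\lambda}{y}}dy .
\]
So $S_0'$ has the same cone $\mathcal C$. Along any ray in $\mathcal C$, the logarithms of both integrals are $O(|\lambda|)$. Hence $\Sigma_{11}=\Sigma_{11}'$, and then $S_0=S_0'$ by (F2). We may take $\Sigma_{11}=I$.

\medskip\noindent\textbf{2. Reduction to an invariance.}
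Write $\eta=(\eta_1,K\eta_1+\eta_2)$ with $\eta_1$ and $\eta_2$ independent, and put $\bar G(y,w)=\E\,G(y,w+Ky+\eta_2)$. This function is bounded and real analytic. Let $\varphi$ be the standard normal density on $\R^r$. For any Borel set $E\subseteq\R^r$,
\[
H_\Sigma(\one_{E\times\R^{m-r}}G)(x,w)=\int_E\varphi(y-x)\,\bar G(y,w-Kx)\,dy .
\]
Define $K'$ and $\bar G'$ in the same way, and let $J=K-K'$. The second hypothesis says that
\begin{equation}\label{eq:star}
\int_E\varphi(y-x)\,\bar G(y,w-Jx)\,dy=\int_E\varphi(y-x)\,\bar G'(y,w)\,dy\qquad\text{for all }x,w
\end{equation}
when $E=S_0$. The conclusion is \eqref{eq:star} for $E=\R^r$. We claim that
\begin{equation}\label{eq:inv}
\bar G'(y,w+Jx)=\bar G'(y,w)\qquad\text{for all }y,w,x .
\end{equation}
Given the claim, replace $w$ by $w+Jx$ in \eqref{eq:star}. Then (F2) gives $\bar G=\bar G'$ for $y\in S_0$, and (F1) extends this everywhere. With \eqref{eq:inv}, this yields \eqref{eq:star} for every $E$.

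\medskip\noindent\textbf{3. Proof of the invariance.}
For complex $\lambda$ with real part in $\mathcal C$, let
\[
\mathcal L(\lambda,w)=\int_{S_0}e^{-\lambda^\top y}\,\E\,\bar G(y,w-Jy-J\eta_1)\,dy,\qquad
\mathcal L'(\lambda,w)=\int_{S_0}e^{-\lambda^\top y}\,\bar G'(y,w)\,dy .
\]
Integrate \eqref{eq:star} against $e^{-\ip{\lambda}{x}}$ and complete the square. This gives $\mathcal L(\lambda,w+J\lambda)=\mathcal L'(\lambda,w)$ for $\lambda\in\mathcal C$.

Fix $w$ and $\lambda_0,\lambda_1\in\mathcal C$, and put $b=J\lambda_1$. Let $\chi(s)=\int\hat\chi(\omega)e^{i\omega s}d\omega$, where $\hat\chi$ is smooth with compact support in $(0,\infty)$ or in $(-\infty,0)$. For real $\zeta\ge0$,
\[
\Psi(\zeta):=\int\mathcal L'(\lambda_0+\zeta\lambda_1,w+sb)\,\chi(s)\,ds
=\int\mathcal L(\lambda_0+\zeta\lambda_1,w+J\lambda_0+sb)\,\chi(s-\zeta)\,ds .
\]
Both integrals are holomorphic for $\operatorname{Re}\zeta>0$ and continuous up to the boundary, so they agree on the closed half-plane.

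Since $\ip{\lambda_1}{y}$ is bounded below on $S_0$, both transforms are at most $Ce^{C\operatorname{Re}\zeta}$ in modulus, uniformly in $s$. The first formula then shows that $e^{-C\zeta}\Psi(\zeta)$ is bounded. The second gives
\[
|\Psi(i\tau)|\le C\|\chi(\cdot-i\tau)\|_{L^1}\le C'\|\hat\chi(\omega)e^{\omega\tau}\|_{C^2}.
\]
The right side decays exponentially as $\tau$ tends to one of $\pm\infty$. By (F3), $\Psi\equiv0$.

In particular, $\Psi(0)=0$ for every such $\chi$. So the bounded function $s\mapsto\mathcal L'(\lambda_0,w+sb)$ has Fourier transform supported at the origin, and it is therefore constant. This holds for all $\lambda_0\in\mathcal C$. Uniqueness of Laplace transforms gives $\bar G'(y,w+sJ\lambda_1)=\bar G'(y,w)$ for $y\in S_0$, and (F1) extends this to all $y$. Since $\mathcal C$ spans $\R^r$, \eqref{eq:inv} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gains}]
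Fix $\bar d^t$ of positive probability and a bounded measurable $\psi$. In either model, $\E[z_s^{(\bar d^s)}\mid Z_1]=P_sZ_1+b_s$ with $P_s$ invertible, for $s\in[0,t]$. Put $x_s=P_s^{-1}(z_s^{(\bar d^s)}-b_s)$. Then $Z_1,x_0,\dots,x_t$ is a random walk with independent nondegenerate centered Gaussian steps. Up to a null set,
\[
\{\bar D^t=\bar d^t\}=\{x_{s-1}\in S_s\text{ for all }s\le t\}
\]
for nonempty open convex sets $S_s$. For $j\le l\le t$, define the continuous functions
\[
p_{j,l}(x)=\E\Big[\prod_{s=j}^l\one_{S_s}(x_{s-1})\,\Big|\,Z_1=x\Big],\qquad
q_j(x)=\E\Big[\psi(Y_t^{(\bar d^t)})\prod_{s=j}^t\one_{S_s}(x_{s-1})\,\Big|\,Z_1=x\Big].
\]
For $j=1$ they are determined by the observed law, so the two models agree on them.

Suppose the models agree at index $j$. With $\Sigma=\Var(x_{j-1}\mid Z_1)$ we have $p_{j,j}=H_\Sigma\one_{S_j}$. Every other function at index $j$ equals $H_\Sigma(\one_{S_j}G)$, where $G$ is smoothed by the step $x_j-x_{j-1}$. The corresponding function at index $j+1$ is $H_\Sigma G$. By Lemma~\ref{lem:convex}, the models agree at index $j+1$. Finally, $q_{t+1}(Z_1)=\E[\psi(Y_t^{(\bar d^t)})\mid Z_1]$.
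\end{proof}

\section{Proofs for Estimation}

\subsection{Relevance Within a Window}

By stability, there is $M'=M'(m,k,A,M,\rho)$ such that $\Var(\xi_s)\preceq M'I$ for all $s$, and
\begin{equation}\label{eq:close}
|Z_t-\varepsilon_t^Z|\le M',\quad |W_t-\varepsilon_t^W|\le M',\quad
\ip{\alpha_{s,D_s}}{\xi_{s-1}}\ge\max_a\ip{\alpha_{s,a}}{\xi_{s-1}}-M'\ \ (s\in\mathcal J_t).
\end{equation}
We drop the subscript $t$. A \emph{window law} is any joint law of $v$, $X$, $X'$, $Z$, $W$, $(D_s)_{s\in\mathcal J}$ and $(\xi_s,\varepsilon_s)_{s\in[t-2m,t]}$ with the following properties.
\begin{itemize}
\item The pairs $(\xi_s,\varepsilon_s)$ follow the recursion \eqref{eq:noise} with Gaussian shocks. They start from a centered Gaussian $\xi_{t-2m}$ with variance between $I/M$ and $M'I$, and they are independent of $v$.
\item The parameters of this recursion, including $O^{-1}$ and $\Gamma^{-1}$, obey the norm bounds of Assumption~\ref{a:pop}(ii). The factor and covariates obey Assumption~\ref{a:pop}(i) and (iii).
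\item Display \eqref{eq:close} holds, with score vectors that obey the norm and distance bounds of Assumption~\ref{a:score}.
\end{itemize}
Nothing else is assumed about how $Z$, $W$ and $D$ are generated. All effects of the earlier closed-loop history are absorbed in $M'$.

\begin{lemma}\label{lem:rel}
Consider a window law. Let $F(d)=F_0+\sum_{s\in\mathcal J}F_s(d_s)\in\R^k$ with $F_s(0)=0$. Suppose $\Xi=\ip{c}{W}+\ip{v}{F(D)}$ satisfies $\E[\Xi\mid Z]=0$ and $\E[v\,\Xi\mid Z]=0$. Then $c=0$, $F_0=0$ and all $F_s=0$.
\end{lemma}

\begin{proof}
Regress on $\varepsilon^Z$ to write
\[
\varepsilon^W=K_W\varepsilon^Z+r_W,\qquad \xi_{s-1}=K_s\varepsilon^Z+r_s\quad(s\in\mathcal J).
\]
The matrices $K_s=\Phi_{s-1,t-m-1}\Gamma\Var(\varepsilon^Z)^{-1}$ and $K_W=OB_{t-m}\Gamma\Var(\varepsilon^Z)^{-1}$ are invertible. The vector of residuals, $\varepsilon^Z$ and $v$ are mutually independent. Each $r_s$ is nondegenerate, because outcomes carry independent measurement noise.

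Fix $x\in\R^m$ and let $L\to\infty$. Constants $C$ in this proof do not depend on $L$. The event $E=\{|Z-Lx|\le M'+1\}$ lies between
\[
E^-=\{|\varepsilon^Z-Lx|\le1\}\quad\text{and}\quad E^+=\{|\varepsilon^Z-Lx|\le2M'+1\}.
\]
The Gaussian density gives $\PP(E^+)\le e^{CL}\PP(E^-)$. Hence, for every random variable $V\ge0$,
\begin{equation}\label{eq:sandwich}
e^{-CL}\,\E[V\mid E^-]\le\E[V\mid E]\le e^{CL}\,\E[V\mid E^+].
\end{equation}

\noindent\textbf{1. The vector $c$ vanishes.}
By \eqref{eq:sandwich}, $\PP(|r_W|>y\mid E)\le e^{CL}\PP(|r_W|>y)$, so $\E[|r_W|\mid E]=O(\sqrt L)$. Thus
\[
0=\E[\Xi\mid E]=L\ip{c}{K_Wx}+O(\sqrt L).
\]
Since $x$ is arbitrary, $c=0$. From now on,
\begin{equation}\label{eq:zero}
\E[vv^\top F(D)\mid E]=0 .
\end{equation}

\noindent\textbf{2. $F$ vanishes on forecast paths.}
Call $x$ \emph{regular} if, for each $s\in\mathcal J$, the map $a\mapsto\ip{\alpha_{s,a}}{K_sx}$ has a unique maximizer $d_s(x)$. For regular $x$ and $a\ne d_s(x)$, put
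\[
q_{s,a}=\alpha_{s,d_s(x)}-\alpha_{s,a},\qquad
\kappa_{s,a}=\frac{\ip{q_{s,a}}{K_sx}^2}{2\Var\ip{q_{s,a}}{r_s}}>0 .
\]
On $E^+$, the event $D_s=a$ forces $\ip{q_{s,a}}{r_s}\le-L\ip{q_{s,a}}{K_sx}+C$. Therefore
\begin{equation}\label{eq:tail}
\PP(D_s=a\mid E)\le\exp(-\kappa_{s,a}L^2+CL).
\end{equation}
Also $\E[vv^\top\mid E]\succeq e^{-CL}I/M$ by \eqref{eq:sandwich}. Together with \eqref{eq:zero}, these bounds give $F(d(x))=0$ for every regular $x$.

\medskip\noindent\textbf{3. One deviation dominates.}
Suppose some $F_s$ is not constant, and let $\ell$ be the last such date. The points $K_\ell^\top\alpha_{\ell,a}$ are the distinct vertices of a polytope, whose edge graph is connected. So some edge $\{a_0,b\}$ has $y:=F_\ell(b)-F_\ell(a_0)\ne0$. Put $\nu=K_\ell^\top(\alpha_{\ell,a_0}-\alpha_{\ell,b})$.

The points at which the date-$\ell$ maximizers are exactly $a_0$ and $b$ form a nonempty relatively open subset of $\nu^\perp$. Choose $x_0$ in this subset so that it lies on no hyperplane, other than $\nu^\perp$, on which two actions tie at some date. Let $x=x_0+\epsilon\nu$. For small $\epsilon>0$, the point $x$ is regular, $d(x)$ does not depend on $\epsilon$, $d_\ell(x)=a_0$, and $\kappa_{\ell,b}=O(\epsilon^2)$.

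We claim that, for small $\epsilon$, $\kappa_{s,a}>\kappa_{\ell,b}$ for every other pair $(s,a)$ with $s\le\ell$. If $K_s^\top q_{s,a}$ is not parallel to $\nu$, then $\kappa_{s,a}$ has a positive limit as $\epsilon\to0$, and the claim holds.

Otherwise $K_s^\top q_{s,a}=\gamma\nu$ with $\gamma\ne0$. Then $s<\ell$, since only $b$ ties with $a_0$ at date $\ell$ and point $x_0$. Write $\Phi=\Phi_{\ell-1,s-1}$. As $K_\ell=\Phi K_s$ and $K_s$ is invertible, $q_{s,a}=\gamma\Phi^\top q_{\ell,b}$. Moreover, $r_\ell$ equals $\Phi r_s$ plus an independent nondegenerate vector. Hence
\[
\Var\ip{q_{s,a}}{r_s}<\gamma^2\Var\ip{q_{\ell,b}}{r_\ell}.
\]
The numerators of $\kappa_{s,a}$ and $\kappa_{\ell,b}$ differ by exactly the factor $\gamma^2$. The claim follows. Fix such an $\epsilon$.

\medskip\noindent\textbf{4. Contradiction.}
Since $F(d(x))=0$,
\[
F(D)=\sum_{s\le\ell}\ \sum_{a\ne d_s(x)}\big(F_s(a)-F_s(d_s(x))\big)\one\{D_s=a\}.
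\]
Insert this in \eqref{eq:zero} and multiply by $y^\top$. Bound every term except $(\ell,b)$ by \eqref{eq:tail}, and use \eqref{eq:tail} again for the events $D_\ell=a$ with $a\notin\{a_0,b\}$. For some $\kappa'>\kappa_{\ell,b}$ we obtain
\[
\E\big[\ip{v}{y}^2\one\{D_\ell\ne a_0\}\mid E\big]\le\exp(-\kappa'L^2+CL).
\]
On $E^-$, however, \eqref{eq:close} forces $D_\ell\ne a_0$ whenever $\ip{q_{\ell,b}}{r_\ell}<-L\ip{\nu}{x}-C$. That event is independent of $(v,\varepsilon^Z)$. By \eqref{eq:sandwich} and the Gaussian tail lower bound, the left side is at least $\exp(-\kappa_{\ell,b}L^2-CL)$. This is a contradiction for large $L$.

So each $F_s$ is constant, and hence zero. Part~2 then gives $F_0=0$.
\end{proof}

Let $\|\cdot\|_*$ be the $L^2$ norm in $\omega$ under the standard Gaussian measure, and define
\[
(\mathcal T\Delta)(\omega)=\E\big[\ip{\Delta}{R}\,e^{i\ip{\omega}{U}}\big].
\]

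\begin{lemma}\label{lem:unif}
There is $\kappa_0=\kappa_0(m,k,A,M,\rho)>0$ such that $\|\mathcal T\Delta\|_*\ge\kappa_0|\Delta|$ for every window law and every real vector $\Delta$.
\end{lemma}

\begin{proof}
Suppose $\mathcal T\Delta=0$. Fourier uniqueness gives $\E[\ip{\Delta}{R}\mid Z,X']=0$. Multiply by $1$ and by $\Lambda^{-1}X'$, and take expectations given $Z$. The independent centered errors $e$ and $e'$ drop out. What remains are the hypotheses of Lemma~\ref{lem:rel}, so $\Delta=0$.

After shifting dates, there are finitely many possible sets $\mathcal J$. For each, the parameters of a window range over a compact set, and all variables have uniformly bounded sub-Gaussian norms. The defining properties of a window law survive weak limits along which the parameters converge. So the window laws form a weakly compact set. By uniform integrability and dominated convergence, $\|\mathcal T\Delta\|_*$ is jointly continuous in the law and in $\Delta$. Its minimum over window laws and unit vectors is therefore positive.
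\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Constants now depend only on $(m,k,A,M,\rho)$. Put $\epsilon=\sqrt{\log(2T/\delta)/N}$.

\medskip\noindent\textbf{1. Local equations.}
By \eqref{eq:arx}, $Y_t-\ip{\vartheta_t}{R_t}=u_t-\ip{e}{\beta_t\phi_t}$. This has mean zero given $U_t$, because $(Z_t,v)$ is $\mathcal F_{t-m-1}$-measurable. Let $\hat{\mathcal T}_t$ be the sample version of $\mathcal T_t$, and let
\[
\hat g_t(\omega)=\frac1N\sum_n\big(Y_{n,t}-\ip{\vartheta_t}{R_{n,t}}\big)e^{i\ip{\omega}{U_{n,t}}}.
\]
Step~2 of the algorithm minimizes $\|\hat g_t-\hat{\mathcal T}_t(\vartheta-\vartheta_t)\|_*$ over $\vartheta$.

For fixed $\omega$, both $\hat g_t$ and each coordinate of $\hat{\mathcal T}_t-\mathcal T_t$ are averages of centered i.i.d.\ variables with bounded sub-Gaussian norm. Their $L^q$ norms are at most $C\sqrt{q/N}$ for $q\ge2$. By Jensen's inequality, the same bound holds for the $L^q$ norms of their $\|\cdot\|_*$ norms. Apply Markov's inequality with $q=C\log(2T/\delta)$ and take a union bound. With probability at least $1-\delta/2$, all these norms are at most $C\epsilon$ for all $t$.

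Once $\epsilon$ is below a small constant, Lemma~\ref{lem:unif} gives
\[
\tfrac12\kappa_0|\hat\vartheta_t-\vartheta_t|\le\|\hat{\mathcal T}_t(\hat\vartheta_t-\vartheta_t)\|_*\le2\|\hat g_t\|_*\le C\epsilon .
\]
For Step~1, note that $\E[X'X^\top]=\Lambda\E[vv^\top]$ has a bounded inverse and that $\E[X'Y_s]=\E[X'X^\top]w_s$. Bernstein's inequality gives $|\hat w_s-w_s|\le C\epsilon$ for all $s\in[1-m,0]$, with probability at least $1-\delta/2$.

\medskip\noindent\textbf{2. Errors do not compound.}
Let $\mathsf A_t$ be the companion matrix that drops the first entry of a vector $x\in\R^m$ and appends $\ip{c_t}{x}$. Every $x$ is the noiseless, input-free output of the state $O_t^{-1}x$. Hence $\mathsf A_t=O_{t+1}B_{t-m+1}O_t^{-1}$, and
\[
|\mathsf A_{t-1}\cdots\mathsf A_s|=|O_t\Phi_{t-m,s-m}O_s^{-1}|\le C\rho^{t-s}.
\]
Fix a sequence, and let $\mathsf E_t$ have rows $\hat w_s-w_s$ for $s\in[t-m,t-1]$. The true factors are bounded, and they satisfy Step~3 with the true coefficients. So $\mathsf E_{t+1}=\mathsf A_t\mathsf E_t+\mathsf G_t$ with $|\mathsf G_t|\le C\epsilon(1+|\mathsf E_t|)$. Summing the geometric series gives
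\[
\max_t|\mathsf E_t|\le C\epsilon\big(1+\max_t|\mathsf E_t|\big).
\]
For small $\epsilon$, this proves the first bound, on one event for all sequences. The second follows from $\hat\mu_{n,t}-\mu_{n,t}=\ip{v_n}{\hat w_t-w_t}+\ip{e_n}{\hat w_t}$.

\medskip\noindent\textbf{3. Lower bound.}
Take any admissible model, set all $\tilde\theta_t=0$, and use the exact maximizing policy. For $j\in[1,T]$, let model $j$ instead have $\tilde\theta_j(1)=(\tau,0,\dots,0)$, where $\tau=\min\{1,M^{-2}\sqrt{\log T/(2N)}\}$.

The change affects neither states nor actions. Even if these and $v$ are revealed, the Kullback--Leibler divergence of model $j$ from the base model is at most $NM^4\tau^2/2\le\frac14\log T$. Any two of the $T$ models differ by $\tau$ in some $w_t(\bar d^t)$. By Fano's inequality, every estimator errs by at least $\tau/2$ in some model with probability at least $3/4-\log2/\log T\ge1/2$. \qed

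\subsection{Proofs of Corollaries~\ref{cor:fixed} and~\ref{cor:one}}

\emph{Corollary~\ref{cor:fixed}.}
The proof of Theorem~\ref{thm:id}(i) shows that the moment condition holds with a common $c$ and with $b(\bar d^t)=w_t(\bar d^t)-\sum_jc_jw_{j-m}$.

Suppose $\mathcal T\Delta=0$, where $\Delta=(\Delta_c,\Delta_b)$. Dividing by the characteristic function of $e'$ gives
\[
\E\big[\ip{\Delta_c}{W_1}+\ip{v}{\Delta_b(\bar D^t)}\mid Z_1,v\big]=0 .
\]
Theorem~\ref{thm:id}(ii), applied for almost every $v$, gives $\Delta_c=0$ and $\ip{v}{\Delta_b(\bar d^t)}=0$. As $\E[vv^\top]\succ0$, $\Delta=0$.

So $\mathcal T$ is injective. The estimation error is $(\hat{\mathcal T}^*\hat{\mathcal T})^{-1}\hat{\mathcal T}^*\hat g$, with adjoints taken for the real inner product. The law of large numbers and central limit theorem in Hilbert space apply jointly with Step~1, and the delta method finishes the proof. \qed

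\medskip\noindent\emph{Corollary~\ref{cor:one}.}
Consider the empirical law of the windows at dates $m+1,\dots,T$. The process $(\xi_t,\varepsilon_t)$ is a stationary ergodic Gaussian process plus a geometrically vanishing term. Almost surely, its empirical window distribution converges to the stationary one, with bounded second moments.

By \eqref{eq:close}, the full empirical laws are then tight with bounded second moments, and each limit point is a window law. Lemma~\ref{lem:unif} gives
\[
\liminf_{T\to\infty}\ \min_{|\Delta|=1}\|\hat{\mathcal T}\Delta\|_*\ge\kappa_0\qquad\text{almost surely}.
\]
The variables $u_te^{i\ip{\omega}{U_t}}$ are centered and are uncorrelated at lags above $m$, so $\E\|\hat g\|_*^2=O(1/T)$. Hence $\hat\vartheta-\vartheta=O_p(T^{-1/2})$.

The effects satisfy the recursion of Step~3 with zero initial values and no intercept. Part~2 of the proof of Theorem~\ref{thm:rate} therefore applies. \qed

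\begin{thebibliography}{99}\small
\bibitem{blips} A. Agarwal, S. Han, D. Saha, V. Syrgkanis and H. Yoon. Synthetic blips: Generalizing synthetic controls for dynamic treatment effects. arXiv:2210.11003, version of September 2026.
\bibitem{SI} A. Agarwal, D. Shah and D. Shen. Synthetic interventions. arXiv:2006.07691.
\bibitem{AL} B. Antoine and P. Lavergne. Conditional moment models under semi-strong identification. \emph{J. Econometrics}, 2014.
\bibitem{AB} M. Arellano and S. Bond. Some tests of specification for panel data. \emph{Rev. Econ. Stud.}, 1991.
\bibitem{bierens} H. Bierens. Consistent model specification tests. \emph{J. Econometrics}, 1982.
\bibitem{BL} I. Botosaru and L. Liu. Event studies with feedback. arXiv:2601.05493.
\bibitem{chamberlain} G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics}, 1986.
\bibitem{eckles} D. Eckles, N. Ignatiadis, S. Wager and H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
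\bibitem{EJL} J. C. Escanciano, D. Jacho-Ch\'avez and A. Lewbel. Identification and estimation of semiparametric two-step models. \emph{Quant. Econ.}, 2016.
\bibitem{FT} B. Ferman and O. Tecchio. Dynamic LATEs with a static instrument. arXiv:2305.18114.
\bibitem{garnett} J. Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.
\bibitem{GLS} I. Gustavsson, L. Ljung and T. S\"oderstr\"om. Identification of processes in closed loop: Identifiability and accuracy aspects. \emph{Automatica}, 1977.
\bibitem{han} S. Han. Identification in nonparametric models for dynamic treatment effects. \emph{J. Econometrics}, 2021.
\bibitem{HN} J. Heckman and S. Navarro. Dynamic discrete choice and dynamic treatment effects. \emph{J. Econometrics}, 2007.
\bibitem{HNR} D. Holtz-Eakin, W. Newey and H. Rosen. Estimating vector autoregressions with panel data. \emph{Econometrica}, 1988.
\bibitem{HS} Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics}, 2012.
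\bibitem{LS} G. Lewis and V. Syrgkanis. Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.
\bibitem{robins} J. Robins. Optimal structural nested models for optimal sequential decisions. \emph{Proc. Second Seattle Symposium in Biostatistics}, 2004.
\bibitem{rudin} W. Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\bibitem{ying} A. Ying, W. Miao, X. Shi and E. Tchetgen Tchetgen. Proximal causal inference for complex longitudinal studies. \emph{J. R. Stat. Soc. B}, 2023.
\bibitem{zhang} W. Zhang. Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\end{thebibliography}

\end{document}
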